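# Context-Tree Weighting and Bayesian Context Trees with Infinite Memory: A Sharp Threshold for Consistent Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior predictive distribution of Bayesian Context Trees (BCT), which is computed by context-tree weighting (CTW), is known to be almost surely consistent for Markov chains whose memory does not exceed a given depth. Here the depth is unlimited, and the source is any chain with positive transition probabilities and summable variations. It is shown that consistency is decided by the sign of an explicit exponent of the source. When it is negative, the posterior is consistent uniformly over all pasts. When it is positive, CTW assigns probability arbitrarily close to one to every symbol, infinitely often. For sources whose memory is of the same order in all contexts, the transition occurs when the influence of symbols more than $k$ steps back decays like $\exp(-\xi^*\sqrt{k})$, and the constant $\xi^*$ is identified. In particular, CTW is inconsistent for logistic autoregressions with polynomially decaying coefficients. Finally, geometrically decaying branching probabilities are shown to restore consistency for every source in the class, at a locally adaptive rate.

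## 1 Introduction

Suppose that the symbols $x_1,x_2,\ldots$ of a finite-alphabet time series are revealed one at a time, and that after each one we must report the distribution of the next. The main difficulty is to decide how much of the past to use. Short contexts miss real dependence, while long ones have appeared too rarely for their statistics to be trusted.

Rissanen's tree sources [22] let the length of the context depend on the past itself. The context-tree weighting (CTW) algorithm of Willems, Shtarkov and Tjalkens [27] averages over all such models up to a depth $D$, and Willems [26] showed that the depth can be left unlimited. The Bayesian Context Trees (BCT) framework [16] treats the CTW weights as a prior and uses the resulting posterior for inference and prediction.

Kontoyiannis [15] justified this use by proving that the posterior and the posterior predictive distribution converge to the truth with probability one. Those results assume a Markov chain with memory at most $D$. Real data are rarely thought to have finite memory, so one would like to know whether the conclusions survive when both the depth and the memory are infinite. There are reasons to expect that they do. Unlimited-depth CTW is a universal code for all stationary ergodic sources, and almost surely consistent predictors exist whenever the transition probabilities are continuous functions of the past [19].

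This paper shows that the conclusions survive only if the memory decays fast enough, and finds the boundary. For a binary autoregression that is close to a fair coin, the boundary lies at coefficients of size about $2^{-\sqrt{k}}$ at lag $k$. With coefficients $k^{-100}$, the true conditional probabilities may all lie in $[0.49,0.51]$, and yet CTW reports a probability above $0.99$ infinitely often. This happens for every value of the prior's hyperparameter. We also show that a simple change of prior removes the failure.

Section 2 describes the sources and the posterior. The results are stated in Section 3 and proved in Section 4.

## 2 Preliminaries: Bayesian Context Trees of Unlimited Depth

### 2.1 Sources with infinite memory

Let $A=\{0,\ldots,m-1\}$, $m\ge2$. A *context* is a finite string from $A$ and a *past* is an infinite one. Both are written with the most recent symbol first. We write $|s|$ for the length of $s$, $s\preceq u$ if $u$ begins with $s$, and $z^k$ for the first $k$ symbols of $z$. Contexts are the nodes of the infinite $m$-ary tree, in which $s$ has children $sj$, $j\in A$. Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, and $\|\cdot\|$ is the maximum norm on $\mathbb R^m$.

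A source is described by a kernel $g(j|z)$, the probability that the symbol $j$ follows the past $z$. Its memory is measured by
$$\omega(s)=\sup_{z,z'\succeq s}\|g(\cdot|z)-g(\cdot|z')\|,\qquad \omega_k=\max_{|s|=k}\omega(s).$$
Throughout, the source is assumed to be *regular*, meaning that
$$g_{\min}:=\inf_{j,z}g(j|z)>0\qquad\text{and}\qquad\sum_{k\ge0}\omega_k<\infty .$$
Fix any initial past $Z_0$, write $Z_n=X_nX_{n-1}\cdots X_1Z_0$, and let $\mathbb P(X_{n+1}=j|X_1^n)=g(j|Z_n)$.

Put $\rho=1-g_{\min}$ and $B=\exp\{\sum_k\omega_k/g_{\min}\}$. A factor-by-factor comparison shows that changing $Z_0$ changes the probability of any string $x_1^n$ by a factor of at most $B$. There is a unique stationary law $\mu$ on pasts [11]. Writing $\mu(s)$ for the probability that the past begins with $s$, we obtain
$$\mathbb P(Z_{n+|s|}\succeq s\,|\,X_1^n)\le B\mu(s),\qquad \frac1B\le\frac{\mu(su)}{\mu(s)\mu(u)}\le B,\qquad g_{\min}^{|s|}\le\mu(s)\le\rho^{|s|}. \tag{1}$$
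By the middle bounds and Fekete's lemma, there is a constant $h\ge\log m$ such that
$$B^{-1}e^{-hk}\le\min_{|s|=k}\mu(s)\le Be^{-hk},\qquad k\ge0. \tag{2}$$
It is the Rényi entropy rate of order $-\infty$.

The same comparison shows that all initial pasts give equivalent laws for $X_1^\infty$. Our almost sure (a.s.) statements therefore also hold when the data are stationary and $Z_0$ is an arbitrary padding. In that case $g(\cdot|Z_n)$ is within $\omega_n$ of the true conditional law of $X_{n+1}$.

The law of the symbol that follows $s$ is $\theta_s^*(j)=\mu(js)/\mu(s)$, which is an average of $g(j|z)$ over $z\succeq s$. The value of looking one symbol further back is measured by
$$I(s)=\sum_{j}\frac{\mu(sj)}{\mu(s)}D(\theta^*_{sj}\|\theta^*_s),\qquad \Delta(s)=\max_j\|\theta^*_{sj}-\theta^*_s\|.$$
Thus $I(s)\le\log m$ is the conditional mutual information between the two symbols on either side of $s$. By (1), Pinsker's inequality and the $\chi^2$ bound on relative entropy, $I(s)$ lies between two positive constant multiples of $\Delta(s)^2$.

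### 2.2 Prior structure

Fix $\beta\in(0,1)$ and $\gamma\ge0$. A tree $T$ is grown from the root. Each node at depth $k$ independently becomes a leaf with probability
$$\beta_k=1-(1-\beta)e^{-\gamma k},$$
and otherwise receives all $m$ children. Each leaf $s$ is given an independent parameter $\theta_s\sim\mathrm{Dir}(1/2,\ldots,1/2)$. The case $\gamma=0$ is the BCT prior of [15, 16] with $D=\infty$, and we call it the *standard prior*.

The pair $(T,\theta)$ defines a kernel $q$, by $q(\cdot|z)=\theta_s$ for the leaf $s\preceq z$. If there is no such leaf, $q(\cdot|z)$ is taken to be uniform. For each fixed $z$ this has probability zero. We write $\pi^s$ for the prior of the same construction started at the node $s$.

### 2.3 The posterior and the posterior predictive distribution

The likelihood is $\prod_{i\le n}q(X_i|Z_{i-1})$, and $\pi_n$ denotes the posterior. At time $n$, let $a_s(j)$ be the number of $1\le i\le n$ with $Z_{i-1}\succeq s$ and $X_i=j$. Put $M_s=\sum_ja_s(j)$ and $\hat p_s=a_s/M_s$.

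Let $P_{e,s}$ be the Dirichlet average of $\prod_j\theta(j)^{a_s(j)}$, and let $\hat P_s$ be the maximum of this product over $\theta$. The Krichevsky–Trofimov bound ([17]; see [15, Lemma 4.2]) gives
$$m^{-1}\max\{M_s,1\}^{-(m-1)/2}\hat P_s\le P_{e,s}\le\hat P_s. \tag{3}$$
The weighted probabilities
$$P_{w,s}=\int\prod_{i\le n:\,Z_{i-1}\succeq s}q(X_i|Z_{i-1})\,d\pi^s$$
satisfy the CTW recursion $P_{w,s}=\beta_{|s|}P_{e,s}+(1-\beta_{|s|})\prod_jP_{w,sj}$. The recursion terminates, because $P_{w,s}=P_{e,s}$ once all observations at $s$ have the same past.

Given that $s$ is a node of $T$, the posterior of the part of $(T,\theta)$ rooted at $s$ is $\pi^s$ reweighted by the above integrand. In particular, $s$ is then a leaf with probability
$$P_{b,s}=\beta_{|s|}P_{e,s}/P_{w,s},$$
and in that case $\theta_s\sim\mathrm{Dir}(a_s+1/2)$; compare [21].

The posterior predictive distribution is
$$P^*(j|X_1^n)=\int q(j|Z_n)\,d\pi_n .$$
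A *MAP tree* is a finite tree of largest posterior probability. It gives the predictor $P^{\rm MAP}(j|X_1^n)=(a_s(j)+1/2)/(M_s+m/2)$, where $s\preceq Z_n$ is its current leaf.

## 3 Main Results: Thresholds and Rates

### 3.1 The posterior predictive distribution

Define
$$\kappa^*=\frac{(m-1)^2}{4h},\qquad \Phi(\kappa)=\limsup_{k\to\infty}\frac1k\log\sum_{|s|=k}\exp\{-\kappa\log^2 I(s)\},\qquad\kappa>0.$$
Here and in (4) below, a term containing $\log 0$ is zero. Our main result says that the sign of $\Phi(\kappa^*)$ decides consistency, source by source.

**Theorem 3.1.** *Consider a regular source and the standard prior, with any $\beta\in(0,1)$.*

*(i) Suppose that $\Phi(\kappa^*)<0$ or, more generally, that*
$$\sum_s\exp\{-4\kappa\log^2\omega(s)\}<\infty\quad\text{for some }0<\kappa<\kappa^*, \tag{4}$$
*where the sum is over all contexts. Then, for every $\epsilon>0$,*
$$\pi_n\Big(T\text{ is finite and }\sup_z\|q(\cdot|z)-g(\cdot|z)\|\le\epsilon\Big)\to1\quad\text{a.s.}$$
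*Consequently $\|P^*(\cdot|X_1^n)-g(\cdot|Z_n)\|\to0$ a.s.*

*(ii) Suppose that $\Phi(\kappa^*)>0$. Then, for every $j\in A$,*
$$\limsup_{n\to\infty}P^*(j|X_1^n)=\limsup_{n\to\infty}P^{\rm MAP}(j|X_1^n)=1\quad\text{a.s.}$$
*Since $g\le\rho<1$, both conclusions of (i) fail.*

The constant $\kappa^*$ has the following informal explanation. A context $v$ is worth splitting once it has been seen about $M=1/I(v)$ times. Along the least likely path below $v$, the counts then fall like $Me^{-hl}$. Each step on this path creates $m-1$ leaves with $m-1$ free parameters each, and every parameter costs half the logarithm of its count. Following the path until almost no data remain therefore costs
$$\frac{(m-1)^2}{2}\sum_{l\ge1}(\log M-hl)_+\approx\kappa^*\log^2M$$
nats. An accidental run of identical symbols at the end of the path repays this cost with probability about $\exp\{-\kappa^*\log^2M\}$. So $\Phi(\kappa^*)$ is the growth rate of the number of accidents that the posterior mistakes for structure.

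The case $\Phi(\kappa^*)=0$ is not decided in general, although (4) covers part of it. For example, regularity implies $\omega_k=O(1/k)$. Hence (4) holds whenever only polynomially many contexts of length $k$ have $\omega(s)>0$, as for regular renewal processes.

### 3.2 The critical rate of memory decay

Call a source *homogeneous* if there is an $\alpha>0$ such that $\omega(s)\ge\alpha\,\omega_{|s|}$ for all $s$.

**Corollary 3.2.** *For a regular source and the standard prior, let*
$$\xi=\liminf_{k\to\infty}\frac{\log(1/\omega_k)}{\sqrt k},\qquad \xi^*=\frac{\sqrt{h\log m}}{m-1}.$$
*If $\xi>\xi^*$, the conclusions of Theorem 3.1(i) hold. If $\xi<\xi^*$ and the source is homogeneous, those of Theorem 3.1(ii) hold.*

The next result needs no homogeneity, and shows that the failures can be numerous. Let $H_k$ be the stationary conditional entropy of a symbol given the previous $k$, and let $H=\lim_kH_k$ be the entropy rate.

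**Theorem 3.3.** *Consider the standard prior and a regular source with*
$$\liminf_{k\to\infty}\frac1{\sqrt k}\log\frac1{H_k-H}=0 .$$
*For $j\in A$ and $\epsilon>0$, let $F_n$ be the number of times $t\le n$ at which $P^*(j|X_1^t)\ge1-\epsilon$. Then*
$$\limsup_{n\to\infty}\frac{\log F_n}{\log n}=1\quad\text{a.s.}$$

As an example, take the binary logistic autoregression
$$g(1|z)=\Big(1+\exp\Big\{-\vartheta_0-\sum_{i\ge1}\vartheta_iz_i\Big\}\Big)^{-1},\qquad\sum_i i|\vartheta_i|<\infty .$$
Here $\omega(s)$ is within constant factors of $\sum_{i>|s|}|\vartheta_i|$, so the source is regular and homogeneous. If $|\vartheta_i|$ is proportional to $e^{-\xi\sqrt i}$, then CTW is consistent for $\xi>\sqrt{h\log2}$ and inconsistent for $\xi<\sqrt{h\log2}$.

Flipping $z_{k+1}$ changes $g$ by at least a constant times $|\vartheta_{k+1}|$, and by (1) it changes $\mu$ by a bounded factor. Pinsker's inequality then shows that $H_k-H$ is at least a constant times $\vartheta_{k+1}^2$. So Theorem 3.3 applies whenever $|\vartheta_i|$ is proportional to $i^{-p}$, for any $p>2$.

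### 3.3 A prior that is consistent for every regular source

For a past $z$, define
$$\varepsilon_n(z)=\inf_{k\ge0}\Big\{\omega(z^k)+\frac{\log n}{\sqrt{n\mu(z^k)}}\Big\}.$$
Apart from the factor $\log n$, this is the error bound of an oracle that knows the source and chooses the context length separately for each past. Note that $\sup_z\varepsilon_n(z)\to0$.

**Theorem 3.4.** *Consider a regular source and any $\beta\in(0,1)$. Suppose either that $\gamma>0$, or that $\gamma=0$ and $\omega_k$ decays exponentially. Then there is a constant $C$ such that, a.s., for all large $n$,*
$$\pi_n\Big(\|q(\cdot|z)-g(\cdot|z)\|\le C\varepsilon_n(z)\text{ for all }z\Big)\ge1-\frac1n ,$$
*and hence $\|P^*(\cdot|X_1^n)-g(\cdot|Z_n)\|\le(C+1)\,\varepsilon_n(Z_n)$.*

If $\omega_k=O(e^{-ak})$, the uniform rate is $(n^{-1}\log^2n)^{a/(2a+h)}$. If $\omega_k=O(k^{-a})$ and $\gamma>0$, it is $(\log n)^{-a}$.

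Taking $\gamma>0$ preserves the CTW recursion. Every finite tree still has positive prior probability, so the redundancy bound $\frac12|T|(m-1)\log n+O(1)$ of [15, Theorem 3.1], for a tree with $|T|$ leaves, changes only in its constant term.

### 3.4 History and bibliographical remarks

Cover [8] asked whether a single predictor can be a.s. consistent for all stationary ergodic sources. Bailey [1] and Ryabko [25] showed that it cannot. Morvai and Weiss [19] gave a predictor that works for all continuous kernels, using only contexts that have appeared at least $\sqrt n$ times. The failure in Theorem 3.1(ii) is therefore due to the prior, and is not an instance of the general impossibility result.

For Markov chains and a fixed depth, a.s. consistency of the CTW predictor is due to Jiao et al. [14, Lemma 2] for $\beta=1/2$, and to Kontoyiannis [15, Theorem 3.4] in general. Posterior consistency is [15, Theorem 3.7]. Unlike ours, the results of [15] allow zero transition probabilities. Papageorgiou and Kontoyiannis [21] identify the limiting tree for infinite-memory data when the depth is fixed, and Csiszár and Talata [10] estimate infinite context trees using depth $o(\log n)$.

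Csiszár and Shields [9] showed that unrestricted Bayesian Markov order estimation fails for the uniform i.i.d. source. The mechanism there is different: models of very high order imitate that particular source. To the best of our knowledge, Theorems 3.1 and 3.3 and Corollary 3.2 are new.

Geometrically decaying branching probabilities were proposed for regression trees by Ročková and Saha [24], and node-dependent tree priors are treated in [20]. Uniform posterior rates were obtained by Castillo and Ročková [6] and by Castillo and Randrianarisoa [5], and locally adaptive ones by Ročková and Rousseau [23]. For branching-process priors, these results assume independent data, Hölder smoothness, a depth bound depending on $n$, and a large enough $\gamma$. Theorem 3.4 is their counterpart for context trees, without those assumptions. For oracle inequalities for non-Bayesian context-tree estimators, see Belloni and Oliveira [3].

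Two standard ideas enter the proofs. The coupling in Lemma 4.1 is the one used in [4]; for earlier exponential bounds on word counts, see [13]. Lemma 4.4 uses the principle that sets of very small prior mass have small posterior mass, as in [2].

## 4 Proofs

The letters $c,C$ denote positive constants that depend only on $g,\beta,\gamma$ and may change from line to line. We use the maximal form of the Azuma–Hoeffding inequality and the following two bounds.

- Freedman's inequality [12]: if a martingale $W$ starts at zero and has increments bounded by $K$, then
$$\mathbb P\big(|W_t|\ge x\text{ and }\langle W\rangle_t\le v\text{ for some }t\big)\le2e^{-x^2/(2v+2Kx)},$$
where $\langle W\rangle$ is the predictable quadratic variation.
- A $\mathrm{Beta}(a,b)$ variable is more than $x$ away from its mean with probability at most $2e^{-2(a+b+1)x^2}$ [18].

We begin with four lemmas. The constants in the first do not depend on the length of the context.

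**Lemma 4.1.** *Let $N_s(t)$ be the number of $1\le i\le t$ with $Z_i\succeq s$. For all $s$, all $n\ge1$ and all $0<\delta\le1$,*
$$\mathbb P\Big(\max_{t\le n}|N_s(t)-t\mu(s)|>\delta n\mu(s)\Big)\le Ce^{-c\delta^2n\mu(s)}.$$

*Proof.* Put $k=|s|$ and $M=n\mu(s)$. We may assume that $k\ge1$ and that $\delta^2M$ exceeds a large constant. Let $Gf(z)=\sum_jg(j|z)f(jz)$ be the transition operator of $\{Z_n\}$. For $0\le l\le k$ define
$$f_l=G^l\,\mathbb 1\{\,\cdot\succeq s\},\qquad Y_l(t)=\sum_{i=1}^tf_l(Z_i).$$
Then $0\le f_l\le\rho^l$ and $Y_0=N_s$.

We first treat $Y_k$. The function $f=f_k$ is a product of $k$ values of $g$, and $f\le B\mu(s)$. Hence $|f(z)-f(z')|\le Ck\mu(s)\omega_l$ whenever $z$ and $z'$ share their first $l$ symbols.

Run two copies of the chain from arbitrary pasts $z,z'$, coupling each pair of new symbols maximally. After $l$ consecutive agreements, the chance of a disagreement is at most $\min\{\rho,m\omega_l\}$. Since $\prod_l(1-\min\{\rho,m\omega_l\})>0$, the expected total number of disagreements is bounded. Each stretch without disagreements contributes at most $Ck\mu(s)\sum_l\omega_l$ to $\sum_i|f(Z_i)-f(Z_i')|$. Taking expectations and averaging $z'$ over $\mu$ gives
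$$\sum_{i\ge0}|G^if(z)-\mu(s)|\le Ck\mu(s)\le C\sqrt{\mu(s)} .$$

So $F=\sum_{i\ge0}(G^if-\mu(s))$ is bounded by $C\sqrt{\mu(s)}$, and $F-GF=f-\mu(s)$. It follows that $Y_k(t)-t\mu(s)$ is within a constant of the martingale $\sum_{i\le t}[F(Z_i)-GF(Z_{i-1})]$. By the Azuma–Hoeffding inequality,
$$\max_{t\le n}|Y_k(t)-t\mu(s)|\le\delta M/2 \tag{5}$$
except with probability $2e^{-c\delta^2M}$.

For $l<k$, the difference $Y_l(t)-Y_{l+1}(t)$ is within $\rho^{l+1}$ of the martingale
$$W_l(t)=\sum_{i\le t}[f_l(Z_i)-f_{l+1}(Z_{i-1})].$$
Its increments are bounded by $\rho^l$, and $\langle W_l\rangle_n\le\rho^l(Y_{l+1}(n)+1)$. Let $\delta_l=\frac14\delta(1-\rho^{1/4})\rho^{l/4}$. By Freedman's inequality,
$$\mathbb P\Big(\max_{t\le n}|W_l(t)|>\delta_lM,\ \ Y_{l+1}(n)\le2M\Big)\le2\exp\{-c\delta^2M\rho^{-l/2}\}.$$
These bounds sum to at most $Ce^{-c\delta^2M}$.

Suppose that (5) holds and none of these events occurs. Downward induction on $l$ gives
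$$\max_{t\le n}|Y_l(t)-t\mu(s)|\le\frac{\delta M}2+\sum_{i=l}^{k-1}(\delta_iM+\rho^{i+1})\le\delta M,$$
since the bound at level $l+1$ implies $Y_{l+1}(n)\le2M$. The case $l=0$ is the claim. $\square$

**Lemma 4.2.** *Let $s$ be a context, $n>0$ and $0<\delta\le1$.*

*(a) Except with probability $Ce^{-c\delta^2n\mu(s)}$, at all times $t\ge n$,*
$$\tfrac12t\mu(s)\le M_s\le\tfrac32t\mu(s)\qquad\text{and}\qquad\|\hat p_s-\theta^*_s\|\le\delta/2 .$$

*(b) We have*
$$\mathbb E\sup_{t\ge n}\pi_t\big(s\text{ is a leaf and }\|\theta_s-\theta_s^*\|>\delta\big)\le Ce^{-c\delta^2n\mu(s)}.$$

*Proof.* Again we may assume that $\delta^2n\mu(s)$ is large. At time $t$ we have $a_s(j)=N_{js}(t)$, and $\mu(js)\ge g_{\min}\mu(s)$. Apply Lemma 4.1 to each $js$, with $\delta/16$ and the horizons $2n,4n,8n,\ldots$. Outside an event of the stated probability, $|a_s(j)-t\mu(js)|\le\delta t\mu(js)/8$ for all $j$ and all $t\ge n$. This gives (a).

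If $s$ is a leaf, $\theta_s(j)$ has a Beta posterior whose parameters sum to $M_s+m/2$. On the event in (a), its mean is within $m/(2M_s)\le\delta/4$ of $\hat p_s(j)$. The Beta tail bound with $x=\delta/4$ gives (b). $\square$

The next lemma forces the tree to grow.

**Lemma 4.3.** *If $s\prec u$ and $M_u\ge1$, then*
$$\log P_{b,s}\le-M_uD(\hat p_u\|\hat p_s)+\frac{m-1}2\log M_u+\sum_{s\preceq w\prec u}\Big[\frac{(m-1)^2}2\log M_w+\gamma|w|+C\Big]. \tag{6}$$
*If also the time $n$ satisfies $n\mu(u)\ge1$, then*
$$\log P_{b,s}\le-2M_u\|\hat p_u-\hat p_s\|^2+C\log^2n. \tag{7}$$
*Whenever one of these bounds is negative, $s$ is not a leaf of any MAP tree.*

*Proof.* Let $S$ be the subtree rooted at $s$ whose internal nodes are the $w$ with $s\preceq w\prec u$. Its leaves are $u$ and $m-1$ further children of each such $w$. Hence $\pi^s(S)\ge\prod_w(1-\beta)\beta^me^{-\gamma|w|}$.

With $\ell$ ranging over the leaves of $S$, we have $P_{w,s}\ge\pi^s(S)\prod_\ell P_{e,\ell}$ and
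$$\sum_\ell\log\hat P_\ell-\log\hat P_s=\sum_{\ell:M_\ell>0}M_\ell D(\hat p_\ell\|\hat p_s)\ge M_uD(\hat p_u\|\hat p_s).$$
Now (3) gives (6), on bounding the count of each leaf other than $u$ by that of its parent. For (7), use Pinsker's inequality, $M_w\le n$, and $|u|\le\log n/\log(1/\rho)$.

A negative bound means that replacing the leaf $s$ by $S$ strictly increases the posterior probability of a finite tree. $\square$

The last lemma limits growth, with the same constant $(m-1)^2/2$ as in (6). Let $\mathcal D(v,d)$ be the event that $T$ has a node $d$ levels below $v$.

**Lemma 4.4.** *Let $M=n\mu(v)$, $\omega=\omega(v)$, $d\ge1$, and $2\le\log M\le y\le M$. Then*
$$\mathbb E\max_{n\le t\le2n}\pi_t(\mathcal D(v,d))\le y^{Cd}\Big[e^{-cy}+\exp\big\{C\big(\log M+M\omega^2+\omega\sqrt{My}\big)-\Psi\big\}\Big],$$
*where*
$$\Psi=\gamma|v|d+\frac{(m-1)^2}2\sum_{l=1}^d(\log M-hl)_+ .$$

*Proof.* Call a leaf $u$ *accurate* if $\|\theta_u-\theta_u^*\|\le\sqrt{y/(n\mu(u))}$. Let $r\ge0$ be the least integer with $(1-\beta)^{m^r}\le e^{-my}$, so that $m^r\le Cy$. Let $\mathcal F\subset\mathcal D(v,d)$ be the event that, in addition, all leaves at most $d+r$ levels below $v$ are accurate.

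There are at most $Cm^dy$ possible positions for these leaves, and a leaf with $n\mu(u)\le y$ is always accurate. So Lemma 4.2(b) gives
$$\mathbb E\max_{n\le t\le 2n}\pi_t(\mathcal D(v,d)\setminus\mathcal F)\le Cm^dy\,e^{-cy}. \tag{8}$$

*The prior mass of $\mathcal F$.* Let $w$ be $l\le d$ levels below $v$. Under $\pi^w$, the probability that there is no leaf within $r$ levels of $w$ is at most $(1-\beta)^{m^r}\le M^{-m}$. Otherwise, pick such a leaf $u$ by a rule that depends only on the tree. By (1) and (2),
$$n\mu(u)\ge B^{-2}Me^{-h(l+r)}\ge y^{-C}Me^{-hl}.$$

All coordinates of $\theta_u^*$ are at least $g_{\min}$, so a ball of radius $x$ about $\theta_u^*$ has Dirichlet mass at most $Cx^{m-1}$. Therefore the $\pi^w$-probability that all leaves within $r$ levels of $w$ are accurate is at most
$$y^C\exp\Big\{-\frac{m-1}2(\log M-hl)_+\Big\}.$$

There are $m^d$ paths of length $d$ from $v$, and each belongs to the tree with probability at most $e^{-\gamma|v|d}$. Given that it does, $m-1$ subtrees branch off it at each level $l=1,\ldots,d$, and all of them are independent. Hence
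$$\pi^v(\mathcal F)\le y^{Cd}e^{-\Psi}. \tag{9}$$

*The posterior mass of $\mathcal F$.* Products below run over the $i\le t$ with $Z_{i-1}\succeq v$. The process
$$L_t=\int_{\mathcal F}\prod_i\frac{q(X_i|Z_{i-1})}{g(X_i|Z_{i-1})}\,d\pi^v$$
is a nonnegative martingale with mean $\pi^v(\mathcal F)$. From $P_{w,v}\ge\beta P_{e,v}$ and (3),
$$\pi_t(\mathcal F)\le L_t\,\frac{\prod_ig(X_i|Z_{i-1})}{P_{w,v}}\le CL_t\,(M_v+1)^{(m-1)/2}\prod_i\frac{g(X_i|Z_{i-1})}{\theta_v^*(X_i)} .$$

The logarithm of each factor in the last product is at most $C\omega$ in absolute value, and its conditional mean is at most $C\omega^2$. By Lemma 4.2(a), $M_v\le3M$ up to time $2n$, except with probability $Ce^{-cM}$. Apply the Azuma–Hoeffding inequality along the first $\lfloor3M\rfloor$ visits to $v$. Except with probability $Ce^{-cy}$, we obtain $\pi_t(\mathcal F)\le KL_t$ for all $t\le2n$, where
$$K=\exp\big\{C\big(\log M+M\omega^2+\omega\sqrt{My}\big)\big\}.$$

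By the maximal inequality for nonnegative martingales,
$$\mathbb E\min\Big\{1,K\sup_tL_t\Big\}\le e^{-y}+\int_{e^{-y}}^1\frac{K\pi^v(\mathcal F)}x\,dx=e^{-y}+yK\pi^v(\mathcal F).$$
Together with (8) and (9), this proves the lemma. $\square$

*Proof of Theorem 3.1(i).* We first check that $\Phi(\kappa^*)<0$ implies (4). For $0<\kappa_0<\kappa^*$, Hölder's inequality gives
$$\Phi(\kappa_0)\le\Big(1-\frac{\kappa_0}{\kappa^*}\Big)\log m+\frac{\kappa_0}{\kappa^*}\Phi(\kappa^*).$$
So $\Phi(\kappa_0)<0$ for some $\kappa_0<\kappa^*$. In particular, $\log(1/I(u))\ge c\sqrt{|u|}$ for all long $u$.

For $z\succeq s$ we have
$$g(\cdot|z)-\theta^*_s=\sum_{k\ge|s|}\big(\theta^*_{z^{k+1}}-\theta^*_{z^k}\big). \tag{10}$$
Thus every $s$ with $\omega(s)>0$ can be assigned a context $u\succeq s$ with $\omega(s)\le C(|u|+1)^2\Delta(u)$. As $|s|\to\infty$, this gives
$$2\log(1/\omega(s))\ge(1-o(1))\log(1/I(u)).$$
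Each $u$ is assigned to at most $|u|+1$ contexts. Hence (4) holds for any $\kappa\in(\kappa_0,\kappa^*)$.

Now assume (4). Choose $\kappa_1$ and $\eta\in(0,1)$ with $\kappa<\kappa_1<(1-\eta^2)\kappa^*$. Let $S_n$ be the finite deterministic tree whose internal nodes are the $s$ with $n\mu(s)\omega(s)^2>1$. If $sj$ is a node of $S_n$, then $n\mu(sj)\ge c\,\omega(s)^{-2}$. Since $\omega_k\to0$, the minimum of $n\mu(v)$ over the nodes of $S_n$ tends to infinity. Moreover,
$$\sum_{n=1,2,4,\ldots}\ \sum_{v\text{ node of }S_n}\exp\{-\kappa_1\log^2(n\mu(v))\}<\infty. \tag{11}$$
Indeed, for a fixed long $v=sj$, the values $n\mu(v)$ that occur form a geometric progression starting above $c\,\omega(s)^{-2}$. They contribute at most a constant times the term of $s$ in (4). Each of the finitely many remaining $v$ contributes a finite amount.

For a node $v$ of $S_n$, set $M=n\mu(v)$, $y=\log^3M$ and $d=\lfloor(1-\eta)h^{-1}\log M\rfloor$. In Lemma 4.4 we then have
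$$\Psi=(1-\eta^2)\kappa^*\log^2M+O(\log M),\qquad d\log y+\sqrt y=o(\log^2M).$$
If $v$ is a leaf of $S_n$, then $M\omega(v)^2\le1$. So, for large $n$,
$$\mathbb E\max_{n\le t\le2n}\pi_t(\mathcal D(v,d))\le\exp\{-\kappa_1\log^2M\}. \tag{12}$$

For any node $v$ of $S_n$, let $\mathcal B(v)$ be the event that $T$ has a leaf $u\succeq v$ with $|u|<|v|+d$ and $\|\theta_u-\theta_u^*\|>\epsilon/2$. There are at most $m^d$ candidates for $u$, and each has $n\mu(u)\ge cM^\eta$. By Lemma 4.2(b), the bound (12) also holds for $\mathcal B(v)$ when $n$ is large.

Let $\mathcal E_n$ be the union of the events $\mathcal D(v,d)$ over the leaves of $S_n$ and the events $\mathcal B(v)$ over its nodes. By (11), the variables $\max_{n\le t\le2n}\pi_t(\mathcal E_n)$ have summable expectations along $n=1,2,4,\ldots$, so they tend to zero a.s. Outside $\mathcal E_n$, the tree $T$ is finite and all its leaves satisfy $\|\theta_u-\theta^*_u\|\le\epsilon/2$. Therefore
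$$\sup_z\|q(\cdot|z)-g(\cdot|z)\|\le\epsilon/2+\max_{u\text{ leaf of }T}\omega(u).$$

Only finitely many contexts $s$ have $\omega(s)>\epsilon/2$. By (10), each of them has a descendant $u$ with $\theta^*_u\ne\theta^*_s$. Lemma 4.2(a) and (7) show that $P_{b,s}\to0$ a.s. for each of them. This proves the statement about the posterior. The statement about $P^*$ follows on taking posterior means. $\square$

The negative results all follow from the next proposition.

**Proposition 4.5.** *Let $\gamma=0$, and fix $j\in A$, $b,\sigma>0$ and $\epsilon\in(0,1)$. For infinitely many $k$, let $V_k$ be a set of contexts of length $k$ such that*
$$I(v)\ge e^{-b\sqrt k}\ \text{ for all }v\in V_k,\qquad |V_k|\ge e^{(\kappa^*b^2+\sigma)k}.$$
*Then, with probability tending to one along these $k$, there are at least $|V_k|e^{-(\kappa^*b^2+\sigma)k}$ times $n$ in the range*
$$k\le n\le e^{\sigma k}\big/\min_{v\in V_k}\mu(v)$$
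*at which both $P^*(j|X_1^n)$ and $P^{\rm MAP}(j|X_1^n)$ are at least $1-\epsilon$.*

*Proof.* Relabel the alphabet so that the given symbol is $0$. Constants may now depend on $b,\sigma,\epsilon$, and all $o(\cdot)$ terms are uniform in $v$. Discard the at most $2m^{\sqrt k}$ members of $V_k$ that have a period no greater than $\sqrt k$.

Choose $b'>b$ with $\kappa^*b'^2<\kappa^*b^2+\sigma/4$. Let $\bar w$ be a least likely string of length $\lceil b'\sqrt k/h\rceil$, and associate with each $v$ the context $u=v\bar w$. By (1) and (2),
$$\frac{\mu(v)}{\mu(u)}\ge c\,e^{b'\sqrt k},\qquad c\rho^{-d}\le\frac{\mu(s)}{\mu(u)}\le Ce^{hd}\quad\text{if }s\preceq u,\ d=|u|-|s|. \tag{13}$$
Let $\tau_1<\tau_2<\cdots$ be the *visits* to $u$, that is, the times $t\ge0$ with $Z_t\succeq u$. Put
$$\Lambda=(\kappa^*b^2+\sigma/2)k,\qquad r=\Big\lceil\frac{\Lambda}{\log(1/\theta_v^*(0))}\Big\rceil ,$$
so that $ck\le r\le Ck$.

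*Step 1: Many contexts begin with a run of zeros.* Generate the process from independent uniform variables on $[0,1]$. Use a separate sequence $U_{u,1},U_{u,2},\ldots$ at the successive visits to each $u$, and one further sequence at all other times. This is possible because the contexts $u$ are distinct and have equal lengths. At time $t$, the next symbol is $0$ exactly when the variable used is at most $g(0|Z_t)$.

Call $v$ *successful* if $U_{u,i}\le\theta_v^*(0)-\omega_k$ for all $i\le r$. In that case the first $r$ visits to $u$ are all followed by $0$. These events are independent for different $v$, and each has probability $e^{-\Lambda-o(k)}$. By Chebyshev's inequality, with probability tending to one, at least $|V_k|e^{-(\kappa^*b^2+\sigma)k}$ contexts are successful.

*Step 2: The other counts are typical.* Let $n_0=1/(k\mu(u))$ and $n_1=\lceil k^2/\mu(u)\rceil$. With probability tending to one, the following hold for every $v$.

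- (E1) At time $n_1$, the count $M_s$ is within a factor $2$ of $n_1\mu(s)$ for all $s\preceq u$. In particular, $\tau_r<n_1$.
- (E2) At all times $t\ge n_0$, each child $v'$ of $v$ has $M_{v'}\ge t\mu(v')/2$ and $\|\hat p_{v'}-\theta^*_{v'}\|\le\Delta(v)/4$.
- (E3) At all times $t\ge n_0$, each $s\prec u$ with $|u|-|s|\ge k^{1/4}$ has $\|\hat p_s-\theta_s^*\|\le1/k$.
- (E4) $\tau_{\lceil r/2\rceil}\ge n_0$.

By Lemma 4.2(a) and (13), each of (E1)–(E3) fails for a given $v$ with probability at most $Cke^{-ck^2}$. For (E2) this uses
$$n_0\mu(v')\Delta(v)^2\ge c\,k^{-1}e^{(b'-b)\sqrt k}. \tag{14}$$

For (E4), condition on the process up to a visit to $u$. Another visit exactly $p$ steps later is impossible if $p\le\sqrt k$. It has probability at most $\rho^p$ if $p<|u|$, and at most $B\mu(u)$ otherwise. So the next visit comes within $n_0$ steps with probability at most $C/k$, and (E4) fails with probability at most $(C/k)^{r/2-1}$.

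All these bounds are $o(m^{-k})$, and a union bound over $v$ proves the claim. For the rest of the proof, fix a successful $v$ satisfying (E1)–(E4).

*Step 3: Choice of the time.* Let $W_i\le1$ be the value of $P_{w,u}$ when $M_u=i$. For $i<r$, the ratio $W_{i+1}/W_i$ is the posterior mean of $q(0|Z_n)$ at time $n=\tau_{i+1}$, given that $u$ is a node of $T$.

By (3), $W_r\ge cr^{-(m-1)/2}$. The product of the last $\lceil\sqrt k\rceil$ ratios is at least $W_r$, so one of them is $1-o(1)$. Let $n$ be the corresponding time. Then
$$n_0\le n<n_1,\qquad Z_n\succeq u,\qquad M_u=(1-o(1))r,\qquad\hat p_u(0)=1,$$
and
$$\mathbb E_{\pi_n}\big[q(0|Z_n)\,\big|\,u\text{ is a node of }T\big]=1-o(1). \tag{15}$$
For large $k$, this $n$ lies in the required range. Different contexts $v$ give different times.

*Step 4: The posterior finds the run.* We claim that, at time $n$, every $s\prec u$ satisfies
$$P_{b,s}\le e^{-ck}\qquad\text{or}\qquad\hat p_s(0)\ge1-\epsilon/2. \tag{16}$$

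*Case 1: $s\preceq v$.* Since $\theta_v^*$ is an average of the vectors $\theta^*_{v'}$ over the children of $v$, two of these vectors are at least $\Delta(v)$ apart. By (E2), some child has $\|\hat p_{v'}-\hat p_s\|\ge\Delta(v)/4$. As $\log n\le Ck$, the bounds (7) and (14) give
$$\log P_{b,s}\le-ck^{-1}e^{(b'-b)\sqrt k}+Ck^2 .$$

*Case 2: $v\prec s\prec u$.* Put $d=|u|-|s|$, so that $hd\le b'\sqrt k$. By (E1) and (13), the node $l$ levels above $u$ has count at most $Ck^2e^{hl}$. Substituting in (6),
$$\log P_{b,s}\le-M_u\log\frac1{\hat p_s(0)}+\kappa^*(hd)^2+o(k). \tag{17}$$

If $d\ge k^{1/4}$, then $\hat p_s(0)=\theta_v^*(0)+o(1)$ by (E3). The right side of (17) is then at most
$$-\Lambda+\kappa^*b'^2k+o(k)\le-\sigma k/4+o(k).$$
If $d<k^{1/4}$ and $\hat p_s(0)<1-\epsilon/2$, it is at most $-\epsilon r/2+o(k)$. This proves (16).

Now either $u$ is a node of $T$, or exactly one $s\prec u$ is a leaf. The ancestors that satisfy the first alternative in (16) are leaves with total posterior probability at most $|u|e^{-ck}$. Any other ancestor has $M_s\ge M_u\to\infty$, so as a leaf it gives $0$ a predictive probability of at least $1-\epsilon/2-o(1)$. Together with (15), this yields $P^*(0|X_1^n)\ge1-\epsilon$ for large $k$.

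Finally, consider a MAP tree. The bounds above came from Lemma 4.3, so any leaf $s\prec u$ of this tree satisfies the second alternative in (16). If instead $u$ is a node, then it is a leaf. Indeed, a nontrivial finite subtree at $u$ has prior probability less than $\beta$. Since only zeros have followed $u$, Jensen's inequality bounds its marginal likelihood by
$$\prod_\ell\mathbb E[\theta(0)^{M_\ell}]\le\mathbb E[\theta(0)^{M_u}]=P_{e,u},$$
where the expectations are under the Dirichlet prior. In both cases $P^{\rm MAP}(0|X_1^n)\ge1-\epsilon$. $\square$

The argument for $P^*$ is unchanged if the prior is truncated at any depth $D\ge2k$. It also applies to polynomially decaying branching probabilities, as in [7], since these add only $o(k)$ to (17).

*Proof of Theorem 3.1(ii).* Choose $\sigma>0$ with $3\sigma<\Phi(\kappa^*)$. For infinitely many $k$, the sum defining $\Phi(\kappa^*)$ is at least $e^{3\sigma k}$. Group the contexts of length $k$ with $I(s)>0$ according to the integer $i\ge1$ for which
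$$(i-1)\sigma k\le\kappa^*\log^2I(s)<i\sigma k .$$

The groups with $(i-1)\sigma\ge\log m$ contribute at most $1$ in total, and the number of other groups is bounded. So there is a fixed $i$ whose group $V_k$ contributes at least $e^{2\sigma k}$ for infinitely many $k$. For these $k$ we have $|V_k|\ge e^{(i+1)\sigma k}$.

Proposition 4.5 now applies with $\kappa^*b^2=i\sigma$. Events whose probabilities tend to one occur infinitely often a.s. Hence both predictors a.s. give $j$ probability at least $1-\epsilon$ at arbitrarily large times. Let $\epsilon\to0$ along a sequence. $\square$

*Proof of Corollary 3.2.* Note that $4\kappa^*(\xi^*)^2=\log m$. If $\xi>\xi^*$, choose $x<\xi$ and $\kappa<\kappa^*$, both positive, with $4\kappa x^2>\log m$. For large $k$, the contexts of length $k$ contribute at most $m^ke^{-4\kappa x^2k}$ to (4), so the series converges.

Now suppose that the source is homogeneous and $\xi<x<\xi^*$. Put $K=\lceil4/\alpha\rceil$. We claim that infinitely many $k$ satisfy
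$$\omega_k\ge e^{-x\sqrt k}\qquad\text{and}\qquad\omega_{Kk}\le\omega_k/K .$$
Start from any large $k$ with the first property. If the second fails, replace $k$ by $Kk$. This preserves the first property and increases $k\omega_k$. Since $\omega_k$ is nonincreasing and summable, $k\omega_k\to0$, so the procedure stops.

For such a $k$, each $s$ of length $k$ has an extension $z$ with $\|g(\cdot|z)-\theta^*_s\|\ge\alpha\omega_k/2$. On the other hand, $\|g(\cdot|z)-\theta^*_{z^{Kk}}\|\le\omega_{Kk}\le\alpha\omega_k/4$. By telescoping, some $u\succeq s$ with $|u|<Kk$ has $\Delta(u)\ge\alpha\omega_k/(4Kk)$, and therefore $\log^2I(u)\le(4x^2+o(1))k$.

These $m^k$ contexts $u$ are distinct, and at least $m^k/(Kk)$ of them have the same length. Thus
$$\Phi(\kappa^*)\ge(\log m-4\kappa^*x^2)/K>0. \qquad\square$$

*Proof of Theorem 3.3.* Let $0<3\sigma<\log(1/\rho)$, and define $b>0$ by $\kappa^*b^2=\sigma$. For infinitely many $k$,
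$$\sum_{|s|=k}\mu(s)I(s)=H_k-H_{k+1}\ge2e^{-b\sqrt k},$$
since otherwise $H_k-H=O(\sqrt k\,e^{-b\sqrt k})$. For these $k$, the contexts with $I(s)\ge e^{-b\sqrt k}$ have total probability at least $e^{-b\sqrt k}/\log m$.

By (1), their probabilities fall into $O(k)$ ranges of the form $[p,2p]$ with $p\le\rho^k$. For large $k$, one range therefore contains a set $V_k$ of at least $e^{-\sigma k}/p\ge e^{2\sigma k}$ of these contexts.

Put $n=\lfloor e^{\sigma k}/p\rfloor\ge\rho^{-k}$. By Proposition 4.5, with probability tending to one,
$$F_n\ge e^{-3\sigma k}/p\ge ne^{-4\sigma k}\ge n^{1-4\sigma/\log(1/\rho)}.$$
So this occurs infinitely often a.s. Let $\sigma\to0$ along a sequence. $\square$

*Proof of Theorem 3.4.* Take $n$ large. At most $Cn\log n\le n^2$ contexts satisfy $n\mu(u)\ge1$. This time, let $S_n$ be the tree whose internal nodes are the $s$ with $n\mu(s)\omega(s)^2>\log n$. A node $v$ of $S_n$ with parent $v^-$ satisfies
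$$M:=n\mu(v)\ge c\,\omega(v^-)^{-2}\log n . \tag{18}$$
As before, it follows that $M/\log n\to\infty$ uniformly over the nodes of $S_n$.

We also have
$$\gamma|v|+\log M\ge c\log n. \tag{19}$$
This is clear if $M\ge\sqrt n$. Otherwise $|v|\ge c\log n$ by (1), which suffices when $\gamma>0$. When $\gamma=0$, exponential decay and (18) then give $M\ge n^c$.

Apply Lemma 4.4 to a leaf $v$ of $S_n$, with $y=K\log n$, where $K,d\ge1$ are constants. Since $M\omega(v)^2\le\log n$, the bound (19) gives
$$\mathbb E\,\pi_n(\mathcal D(v,d))\le n^{o(1)}\big[n^{-cK}+n^{C\sqrt K-cd}\big].$$
Choosing first $K$ and then $d$ large makes this at most $n^{-6}$.

Put $\delta_u=\sqrt{K\log n/(n\mu(u))}$. We take $K$ large enough that the bounds in Lemma 4.2, with $\delta=\delta_u\le1$, are also at most $n^{-6}$. By the Borel–Cantelli lemma, a.s. for all large $n$, every $u$ with $\delta_u\le1$ has
$$M_u\ge n\mu(u)/2\qquad\text{and}\qquad\|\hat p_u-\theta^*_u\|\le\delta_u .$$

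On this event, suppose that $s\prec u$ and $\|\theta^*_u-\theta^*_s\|>C_1\log n/\sqrt{n\mu(u)}$. Then $\delta_s\le\delta_u\le1$, and $\|\hat p_u-\hat p_s\|$ is at least half of this lower bound. For a large enough constant $C_1$, the bound (7) gives $P_{b,s}\le e^{-\log^2n}$. There are at most $n^2$ such $s$.

Combine these estimates, using Markov's inequality and the Borel–Cantelli lemma for those that hold in expectation. Almost surely, for all large $n$, the following hold with posterior probability at least $1-1/n$.

- (P1) $T$ has no node $d$ levels below a leaf of $S_n$.
- (P2) Every leaf $s$ of $T$ has $\|\theta_s-\theta^*_s\|\le\delta_s$.
- (P3) For every leaf $s$ of $T$ and every $u\succeq s$, we have $\|\theta^*_u-\theta^*_s\|\le C_1\log n/\sqrt{n\mu(u)}$.

Fix a past $z$ and a context $u=z^k$. Let $s$ and $v$ be the leaves of $T$ and $S_n$ along $z$.

*Case 1: $s\preceq u$.* Then $\delta_s\le\delta_u$, and (P2) and (P3) give
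$$\|\theta_s-g(\cdot|z)\|\le\delta_u+C_1\frac{\log n}{\sqrt{n\mu(u)}}+\omega(u).$$

*Case 2: $u\prec s$.* By (P2), $\|\theta_s-g(\cdot|z)\|\le\delta_s+\omega(u)$. By (P1) and (1), $\delta_s\le C\delta_v$. If $v\preceq u$, then $\delta_v\le\delta_u$. Otherwise $u\preceq v^-$, and (18) gives $\delta_v\le C\omega(v^-)\le C\omega(u)$.

In every case the error is at most $C[\omega(u)+\log n/\sqrt{n\mu(u)}]$. Taking the infimum over $k$ proves the bound on the posterior. The bound on $P^*$ follows on taking posterior means, since $\varepsilon_n(z)\ge1/n$. $\square$

## References

[1] D.H. Bailey. *Sequential Schemes for Classifying and Predicting Ergodic Processes*. PhD thesis, Stanford University, 1976.

[2] A. Barron, M.J. Schervish and L. Wasserman. The consistency of posterior distributions in nonparametric problems. *Ann. Statist.*, 27, 1999.

[3] A. Belloni and R.I. Oliveira. Approximate group context tree. *Ann. Statist.*, 45, 2017.

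[4] X. Bressaud, R. Fernández and A. Galves. Decay of correlations for non Hölderian dynamics. A coupling approach. *Electron. J. Probab.*, 4, 1999.

[5] I. Castillo and T. Randrianarisoa. Optional Pólya trees: Posterior rates and uncertainty quantification. arXiv:2110.05265.

[6] I. Castillo and V. Ročková. Uncertainty quantification for Bayesian CART. *Ann. Statist.*, 49, 2021.

[7] H.A. Chipman, E.I. George and R.E. McCulloch. Bayesian CART model search. *J. Amer. Statist. Assoc.*, 93, 1998.

[8] T.M. Cover. Open problems in information theory. In *1975 IEEE Joint Workshop on Information Theory*, IEEE Press, 1975.

[9] I. Csiszár and P.C. Shields. The consistency of the BIC Markov order estimator. *Ann. Statist.*, 28, 2000.

[10] I. Csiszár and Z. Talata. Context tree estimation for not necessarily finite memory processes, via BIC and MDL. *IEEE Trans. Inform. Theory*, 52, 2006.

[11] W. Doeblin and R. Fortet. Sur des chaînes à liaisons complètes. *Bull. Soc. Math. France*, 65, 1937.

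[12] D.A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3, 1975.

[13] A. Galves and F. Leonardi. Exponential inequalities for empirical unbounded context trees. In *In and Out of Equilibrium 2*, Birkhäuser, 2008.

[14] J. Jiao, H.H. Permuter, L. Zhao, Y.-H. Kim and T. Weissman. Universal estimation of directed information. *IEEE Trans. Inform. Theory*, 59, 2013.

[15] I. Kontoyiannis. Context-tree weighting and Bayesian Context Trees: Asymptotic and non-asymptotic justifications. arXiv:2211.02676.

[16] I. Kontoyiannis, L. Mertzanis, A. Panotopoulou, I. Papageorgiou and M. Skoularidou. Bayesian Context Trees: Modelling and exact inference for discrete time series. *J. R. Stat. Soc. B*, 84, 2022.

[17] R.E. Krichevsky and V.K. Trofimov. The performance of universal encoding. *IEEE Trans. Inform. Theory*, 27, 1981.

[18] O. Marchal and J. Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electron. Commun. Probab.*, 22, 2017.

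[19] G. Morvai and B. Weiss. Forward estimation for ergodic time series. *Ann. Inst. H. Poincaré Probab. Statist.*, 41, 2005.

[20] Y. Nakahara, S. Saito, A. Kamatsuka and T. Matsushima. Probability distribution on full rooted trees. *Entropy*, 24, 2022.

[21] I. Papageorgiou and I. Kontoyiannis. Posterior representations for Bayesian Context Trees: Sampling, estimation and convergence. arXiv:2202.02239.

[22] J. Rissanen. A universal data compression system. *IEEE Trans. Inform. Theory*, 29, 1983.

[23] V. Ročková and J. Rousseau. Ideal Bayesian spatial adaptation. arXiv:2105.12793.

[24] V. Ročková and E. Saha. On theory for BART. In *Proc. AISTATS*, 2019.

[25] B.Ya. Ryabko. Prediction of random sequences and universal coding. *Problems Inform. Transmission*, 24, 1988.

[26] F.M.J. Willems. The context-tree weighting method: Extensions. *IEEE Trans. Inform. Theory*, 44, 1998.

[27] F.M.J. Willems, Y.M. Shtarkov and T.J. Tjalkens. The context-tree weighting method: Basic properties. *IEEE Trans. Inform. Theory*, 41, 1995.
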